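# Recurrent Behavioral Memory at Positive Distortion: An All-or-Nothing Law for Delayed Recall of Fair Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

How much recurrent memory does imitation need once occasional errors are allowed? At zero distortion and under transitive compatibility, Li et al. (2026) show that one recurrent code attains the minimum entropy at all steps together. We show that this property fails at positive distortion on a task satisfying all their assumptions, and we determine the loss with its leading constant.

The policy observes independent fair bits. At each step, with fixed probability $p$, the expert is asked to repeat the bit seen $n$ steps earlier. Fix an error rate $D\in(0,1/2)$ per query, put $h=h_2(D)$, and let the horizon grow faster than $n$. Any single step can be served with $n(1-h)+O(\log n)$ bits. For every $0<p<1$, however, the least peak entropy of a code serving the whole episode is
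$$n(1-h)+(1+o(1))\sqrt{\tfrac12\,h\,n\log_2 n}.$$
For the logarithm of the codebook size, the second term is larger by a factor $\sqrt2$. At $p=1$ the entropy overhead collapses to $O(\log n)$, provided the update receives the expert's previous action, as it does under expert occupancy. In closed loop the full overhead returns.

## 1 Introduction

Allowing an imitator to make mistakes leads to three questions. *How much memory does the tolerance save at one step? Can a single recurrent code collect that saving at every step? Does the answer survive when the policy stops receiving the expert's actions?* We answer all three for delayed recall of fair bits.

Picture a sorting robot beside a conveyor. It reads a binary label as each item enters, and the item reaches the gripper $n$ steps later. With probability $p$, a light then indicates that the item must be sorted. An exact imitator of a perfect sorter stores about $n$ labels. One that may missort a fraction $D$ can compress them to about $n(1-h)$ bits, where $h=h_2(D)$ is the binary entropy. Efficient lossy compression usually works on long blocks, though, and the labels of an unfinished block must be kept somewhere. **When the code alone carries the past, the compressor's buffer is part of the memory.**

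Li et al. (2026) measure such memory by the entropy $H(C_t\mid O_t)$ of a recurrent code given the current observation. Their Theorem 1 identifies the zero-distortion minimum under transitive compatibility and attains it at every step with one realization. At positive distortion they give an instantaneous lower bound, which is at most one bit on the conveyor, and leave the recurrent frontier open.

Classical converses also stop short. Rate–distortion theory gives the term $n(1-h)$, and block-code redundancy contributes a term of order $\log n$ (Pilc, 1968; Zhang et al., 1997). No argument about a single step can give more (Proposition 1). The remaining cost arises because each state must be computed from the preceding one.

Our main contribution is a lower bound on this cost that matches a construction, including the constant (Table 1). It covers arbitrary time-dependent and randomized updates.

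**Table 1. Bits required beyond $n(1-h)$.** The parameters $D\in(0,1/2)$ and $p>0$ are fixed, and the horizon is much longer than $n$. Square-root entries hold up to a factor $1+o(1)$.

| Setting | One chosen step | Peak or average entropy | Log codebook size |
|---|---|---|---|
| $p<1$, expert occupancy | $O(\log n)$ | $\sqrt{hn\log n/2}$ | $\sqrt{hn\log n}$ |
| $p=1$, expert occupancy | $O(\log n)$ | $O(\log n)$ | not determined |
| $p\le1$, closed loop | $O(\log n)$ | $\sqrt{hn\log n/2}$ | $\sqrt{hn\log n}$ |

The middle row matters for measurement. Under expert occupancy, each answer reveals an expired label to the update. Expired labels are independent of the pending ones, yet revealing all of them removes the square-root term. Revealing a random 99% leaves even its constant unchanged.

## 2 Minimal memory for delayed recall

### 2.1 The single-step problem

Logarithms are binary. Fix $D\in(0,1/2)$ and $p\in(0,1]$, and write $h=h_2(D)$ and $R=1-h$. All asymptotics are for $n\to\infty$, with a horizon $T$ satisfying $T/n\to\infty$. A step is *steady* if $n\le t\le T-n$.

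**Definition 1 (Delayed recall).** The observation is $O_t=(X_t,B_t)$. The $X_t$ are fair bits, the query flags $B_t$ are Bernoulli$(p)$, and all are independent and unaffected by actions. The expert plays $A_t=X_{t-n}$ when $t>n$ and $B_t=1$. Otherwise it plays a waiting action $\bot$.

History determines the expert's action, and the support of the next observation never depends on history. The task therefore satisfies assumptions (A1)–(A4) of Li et al., with total variation as the distortion. In particular, their compatibility relation is transitive.

**Definition 2 (Accurate realization).** A realization consists of a discrete code $C_t=F_t(C_{t-1},O_t,A_{t-1})$, with fixed $C_0$, and policies $\hat\pi_t(\cdot\mid O_t,C_t)$. It is *accurate* if its expected total-variation distance from the expert is at most $pD$ at every step. Under *expert occupancy*, the action supplied to $F_t$ is the expert's. In *closed loop*, it is the policy's own.

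Expert occupancy is the convention of Li et al. For a policy that waits correctly, accuracy means that each query is answered with error probability at most $D$. Let $R_t^{\rm mem}$ be the infimum of $H(C_t\mid O_t)$ over accurate realizations. This is their recurrent rate–distortion function at distortion $pD$.

**Proposition 1 (One step).** For every $p\in(0,1]$, under either convention, $R_t^{\rm mem}=nR+O(\log n)$ uniformly over steady steps.

The construction stores the pending bits verbatim and compresses them at the chosen step (Appendix B.1). It is expensive at most other steps.

### 2.2 From one step to the whole episode

Now require one accurate realization to be economical throughout. Let $R^{\rm peak}$ be the infimum of $\max_tH(C_t\mid O_t)$. Let $R^{\rm avg}$ be the infimum of the average of $H(C_t\mid O_t)$ over steady steps. Let $K^*$ be the least $K$ for which an accurate realization uses at most $K$ code values at each step.

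**Theorem 1 (The cost of recurrence).** Fix $D\in(0,1/2)$ and let $T/n\to\infty$. Assume either expert occupancy with fixed $p\in(0,1)$, or closed loop with fixed $p\in(0,1]$. Then both $R^{\rm avg}$ and $R^{\rm peak}$ equal
$$nR+(1+o(1))\sqrt{\tfrac12\,hn\log n},$$
and
$$\log K^*=nR+(1+o(1))\sqrt{hn\log n}.$$
Deterministic updates attain these values. The lower bounds also hold for randomized updates.

*Proof idea.* Compress blocks of length $m$. The roughly $n/m$ stored blocks each have redundancy $\frac12\log m$. Each bit in the unfinished block costs $h$ more than it will after compression. The buffer reaches length about $m$, and a random block phase makes its expected length about $m/2$ at every step. The overheads are thus
$$\frac{n\log m}{2m}+\frac{hm}{2}\quad\text{for entropy},\qquad \frac{n\log m}{2m}+hm\quad\text{for codebook size}.\tag{1}$$
Optimizing $m$ gives the stated values. For the converse, we divide the run of an arbitrary realization into data-dependent epochs and show that these pay the same two costs. Appendices A and B.1 contain the proof.

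The overhead is invisible to mutual information. A randomized state holding noisy copies of the last $n+1$ bits, each flipped with probability $D$, is accurate and has only $(n+1)R$ bits of mutual information with the history.

## 3 Why can a code not be compressed gradually?

A realization need not have blocks. It could discard a little information now and revise its description later, using new observations. The next lemma shows that a modest early loss already incurs the redundancy of a whole block.

Let $W(x\mid y)$ equal $1-D$ when the bits $x,y$ agree and $D$ otherwise, and extend it to words by taking products. For a mask $M\in\{0,1\}^m$, write $\tilde x_i=x_i$ if $M_i=1$ and $\tilde x_i=\bot$ otherwise.

**Lemma 1 (Cost of an erasure).** Fix $q\in[0,1)$, let $m$ be large, and put $L=\lceil\log m\rceil$. Let $X$ be uniform on $\{0,1\}^m$, and let the discrete variable $V$ be conditionally independent of $X$ given a function $f(X)$. Let $M$ be an independent mask of i.i.d. Bernoulli$(q)$ bits. Consider guesses $Y_i=y_i(V,\tilde X_{<i})$ and the probability law
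$$Q_{v,M}(x)=\prod_{i=1}^m W\big(x_i\mid y_i(v,\tilde x_{<i})\big).$$
There are sets $G_{v,M}\subseteq\{0,1\}^m$ with $Q_{v,M}(G_{v,M})\le L^{14}/\sqrt m$ such that
$$\Pr\Big[\,|f^{-1}(f(X))|\ge2^{m/L},\ X\notin G_{V,M}\Big]\le O(L^{-3})+\frac{2L^7}{m}H(Y\mid V,M).$$

Here $f(X)$ plays the role of the state just after a block, and $V$ that of a later state. Under $Q_{v,M}$ the errors are i.i.d. Bernoulli$(D)$, as they would be for a code with no redundancy. Confinement to a set of $Q_{v,M}$-measure about $m^{-1/2}$ costs about $\frac12\log m$ bits.

*Proof idea.* Draw several later states independently given $f(X)$. If their errors were nearly uncorrelated, a majority vote would almost recover $X$, although $f$ has discarded too much for that. Hence $X$ predicts where the errors fall. A random-walk argument then shows that such predictable errors occupy little of the reference law (Appendices A.1 and A.2).

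## 4 When does the expert's previous action save memory?

**Partial feedback.** Lemma 1 is useful when $H(Y\mid V,M)$ is small, so that revealed answers have little influence on later guesses. Near-optimal realizations have this property whenever $p<1$. Their guesses nearly equal the best guesses given *all* expired bits, and so hardly depend on which ones were revealed. Their errors are also nearly independent. A random $p$-fraction of nearly independent variables supplies at most about a $p$-fraction of the information in any function of them. Together these facts force the guesses to have little entropy given the state (Lemma 4).

**Complete feedback.** That argument loses a factor $1/(1-p)$, and at $p=1$ the answer changes.

**Theorem 2 (Collapse under complete feedback).** Fix $D\in(0,1/2)$ and let $T/n\to\infty$. For $p=1$ under expert occupancy, both $R^{\rm avg}$ and $R^{\rm peak}$ equal $nR+O(\log n)$.

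*Proof idea.* Horstein's feedback scheme couples the fair bits with a sequence of approximate copies. Each copy is almost determined by the next $O(\log n)$ observations. Given the preceding $O(\log n)$ copies and their true values, its entropy is at most $R+O(1/n)$. We keep the copies in an arithmetic-coded queue. The writing end obtains the true values from its observations, and the reading end obtains them from the expert (Appendix B.2).

Thus, for $p=1$, the optimal rate measured under expert occupancy understates the closed-loop requirement by $(1+o(1))\sqrt{hn\log n/2}$ bits. This happens although the observations have exactly the same law in both settings.

## 5 Related memory and coding bounds

**Recurrent memory.** The framework and the question come from Li et al. (2026). Feng and Meng (2026) study recursive memory, including window maintenance under squared error. Guo and Guo (2026) give a first-order rate–distortion converse for a key–value source and ask whether recursion costs anything relative to block coding. Theorem 1 answers the analogous question for delayed recall, not for their source. Gaps between two-party and multi-stage one-way communication are known for other problems (Woodruff and Yang, 2019; Sundaresan, 2024). The contribution here is the sharp size of the gap and its dependence on feedback.

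**Redundancy and delay.** The $\frac12\log m$ term for block codes goes back to Pilc (1968) and Zhang et al. (1997), and has a counterpart in channel synthesis (Sriramu and Wagner, 2024). Causal and limited-lookahead coding restrict which symbols an encoder may consult (Neuhoff and Gilbert, 1982; Asnani and Weissman, 2011). Our encoder may postpone and revise decisions, but pays for everything it retains. The construction in Appendix B.1 is a random tree code in the tradition of Jelinek (1969).

**Feedforward.** Supplying past source symbols to a decoder does not change the first-order rate of a memoryless source (Weissman and Merhav, 2003), though it simplifies coding (Martinian and Wornell, 2004). Theorem 2 uses posterior matching (Horstein, 1963; Shayevitz and Feder, 2011), which Ebeid and Coleman (2010) applied to feedforward source coding, together with arithmetic coding (Rissanen and Langdon, 1979). We combine these into a queue whose entire state has logarithmic overhead.

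## 6 Scope and conclusion

The results concern independent fair bits, fixed $D$ and $p$, and long horizons. The gap is of second order: it is unbounded in bits but vanishes as a fraction of $n$. We do not determine the codebook overhead under complete feedback, or the transition when $p$ tends to one with $n$. We make no claim about efficient computation or learning.

Within this setting, simultaneous attainment of the per-step minima fails for every error rate in $(0,1/2)$ whenever $p<1$. Buffered block coding is then optimal through the second-order term. Complete teacher forcing removes that term from the entropy, and the saving does not transfer to closed loop.

---

**Guide.** Appendices A.1 and A.2 prove Lemma 1. Appendix A.3 sets up the analysis of one step and proves the lower bounds in Proposition 1 and Theorem 2. Appendix A.4 controls partial feedback, and A.5 completes the lower bounds in Theorem 1. Appendix B gives all constructions.

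## A Proofs of the lower bounds

**Conventions.** Implied constants, and positive constants $c$, depend only on $D$, $p$ and $q$. The integers $m$ and $n$ are sufficiently large. We write $|x|$ for Hamming weight. With $\lambda=\log\frac{1-D}{D}$, single bits satisfy
$$-\log W(x\mid y)=h+\lambda\big(\mathbf 1[x\ne y]-D\big).\tag{2}$$
We use Hoeffding's inequality, with and without replacement, and Bernstein's inequality in the following form. A sum of independent centered terms bounded by $2$, with total variance at most $v$, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2v+2z))$.

### A.1 Predictable errors lie in thin sets

**Lemma 2.** Let $d\le m$ and $L=\lceil\log m\rceil$. Let $X$ be uniform on $\{0,1\}^d$, let $V$ be a discrete variable jointly distributed with $X$, and let $y(v)\in\{0,1\}^d$. Fix at most $L^6$ maps $\tau^j:\{0,1\}^d\to[-1,1]^d$. Call $(x,v)$ *exposed* if, for some $j$,
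$$\sum_i\tau_i^j(x)\big(\mathbf 1[x_i\ne y_i(v)]-D\big)\ge m/L^4.$$
There are sets $G_v$ with $W(G_v\mid y(v))\le L^{14}/\sqrt m$ such that
$$\Pr[(X,V)\text{ is exposed and }X\notin G_V]=O(L^{-3}).$$

*Proof.* Let $P$ be the law of $(X,V)$, and put $Q_0(x,v)=P(v)W(x\mid y(v))$. Let $G$ consist of the exposed pairs with $Q_0(x,v)\le mP(x,v)$. We first bound $Q_0(G)$.

Set $\eta=L^{10}/m$ and $J=\lfloor\sqrt m/L^{11}\rfloor$. Draw $(X^0,V)$ from $Q_0$. For $1\le a\le J$, obtain $X^a$ from $X^{a-1}$ by flipping each coordinate independently with probability $\eta$. Let $Q_a$ be the law of $(X^a,V)$. Given $V$, the errors $X^a\oplus y(V)$ are i.i.d. Bernoulli$(D_a)$, where $0\le D_a-D\le1/(L\sqrt m)$.

Call a pair *typical* if its error count $w$ satisfies $|w-Dd|\le L\sqrt m$. Atypical pairs have $Q_0$-measure at most $1/m$. On typical pairs,
$$\log\frac{Q_a}{Q_0}=-d\,\mathrm{KL}(D\Vert D_a)+(w-Dd)\log\frac{D_a(1-D)}{D(1-D_a)}=O(1).\tag{3}$$
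Let $G'$ be the typical part of $G$, and let $E_a=\{(X^a,V)\in G'\}$. Then $\Pr(E_a)\ge c\,Q_0(G')$.

We claim that these events are almost disjoint. Fix $a<b$. The vector $S=X^a\oplus X^b$ is independent of $(X^a,V)$ and has i.i.d. Bernoulli$(\theta)$ coordinates, with $\theta\ge\eta$. Put $\beta=(1-2D)/(D(1-D))>0$. Say that $(x,S)$ *passes* if, for some $j$,
$$\sum_i\tau_i^j(x)(S_i-\theta)\ge\frac{\beta\theta m}{2L^4}.$$

*Conditioning on the later point.* Given $(X^b,V)$, the $S_i$ are independent. The mean of $S_i$ is $\theta(1-D_a)/D_b$ at an error of $X^b$, and $\theta D_a/(1-D_b)$ elsewhere. In both cases it equals
$$\theta\Big(1+\beta\big(\mathbf 1[X_i^b\ne y_i(V)]-D\big)+O(m^{-1/2})\Big).$$
On $E_b$, one of the test sums therefore has mean at least $\beta\theta m/L^4-O(\theta\sqrt m)$ and variance $O(\theta m)$. By Bernstein's inequality,
$$\Pr[E_b,\ (X^b,S)\text{ does not pass}]\le2e^{-c\theta m/L^8}\le2e^{-cL^2}.$$

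*Conditioning on the earlier point.* On $G'$, equation (3) and the definition of $G$ give $Q_a\le O(m)P$. The first marginal of $P$ is uniform. So, for a uniform word $U$ independent of $S$,
$$\Pr[E_a,\ (X^b,S)\text{ passes}]\le O(m)\Pr[(U\oplus S,S)\text{ passes}]\le O(mL^6)e^{-cL^2}.$$
The last step uses the independence of $U\oplus S$ and $S$, Bernstein's inequality, and a union bound over $j$.

Hence $\Pr(E_a\cap E_b)\le m^{-2}$. Bonferroni's inequality gives $1\ge cJ\,Q_0(G')-J^2m^{-2}$, so $Q_0(G)=O(L^{11}/\sqrt m)$.

Let $G_v$ be the section of $G$ at $v$ if its $W(\cdot\mid y(v))$-measure is at most $L^{14}/\sqrt m$, and let it be empty otherwise. By Markov's inequality, the second case has probability $O(L^{-3})$. Finally, the pairs with $Q_0>mP$ have total $P$-measure at most $1/m$. ∎

### A.2 Proof of Lemma 1

Call the cell $f^{-1}(f(X))$ *large* if it has at least $2^{m/L}$ elements. Put $k=L^3$. Draw $k^2$ pairs $(V^j,M^j)$, conditionally i.i.d. given $X$, with the first equal to $(V,M)$. Let $Y^j$ be their guesses and put $\zeta_i^j=\mathbf 1[X_i\ne Y_i^j]-D$. Call $j$ *isolated* if $\langle\zeta^j,\zeta^{j'}\rangle<m/k$ for all $j'\ne j$.

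*Few copies are isolated.* If $k$ copies are isolated, the average of their vectors $\zeta^j$ has squared norm at most $2m/k$. That average is at least $1/2-D$ wherever the majority of their guesses is wrong, with ties broken in a fixed way. Their majority word is therefore within distance
$$r=\frac{2m}{k(1/2-D)^2}$$
of $X$. Let $E$ be the event that the cell is large and some subset of the copies has a majority word within distance $r$ of $X$.

Let $\mathcal W$ consist of $f(X)$ and all pairs $(V^j,M^j)$. Given $\mathcal W$, the word $X$ is uniform on its cell. If $X$ were redrawn from that cell independently of the guesses, $E$ would have probability at most
$$2^{k^2}(m+1)^r2^{-m/L}\le2^{-m/(2L)}.$$
Data processing for relative entropy, applied to the indicator of $E$, gives
$$\Pr(E)\frac m{2L}-1\le I(X;Y^1,\dots,Y^{k^2}\mid\mathcal W)\le k^2H(Y\mid V,M).$$
On a large cell outside $E$, fewer than $k$ copies are isolated. The copies are exchangeable given $X$, so
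$$\Pr[\text{large cell, copy 1 isolated}]\le\Pr(E)+\frac1k\le O(L^{-3})+\frac{2L^7}{m}H(Y\mid V,M).\tag{4}$$

*Restriction to unrevealed coordinates.* Condition on $X$, $V^1$, and all other copies. Since $\zeta_i^1$ depends only on $M_{<i}$, the sum $\sum_i(q-M_i)\zeta_i^1\zeta_i^j$ is a martingale sum with second moment at most $m$, for each $j\ge2$. By Chebyshev's inequality, all these sums have absolute value at most $(1-q)m/(2k)$, except with probability $O(k^4/m)$. Outside this exception, if copy 1 is not isolated, then
$$\sum_{i:M_i=0}\zeta_i^j\zeta_i^1\ge\frac{(1-q)m}{2k}\ge\frac m{L^4}\qquad\text{for some }j\ge2.\tag{5}$$

The copies $j\ge2$ can be generated from $X$ and auxiliary randomness independent of $(X,V,M)$. Fix that randomness so that the probability of a large cell violating (5) is no greater than its average. This average is bounded by an expression of the form on the right of (4). Each $\zeta^j$ with $j\ge2$ is now a function $\tau^j(X)$.

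Finally, condition on $M$ and the revealed coordinates of $X$. The other coordinates are uniform, and $Y$ is a function of $V$. Apply Lemma 2 to those coordinates, noting that (5) is its exposure condition. Under $Q_{v,M}$, given the revealed coordinates, the others have law $W(\cdot\mid y)$. The resulting sets therefore assemble into sets $G_{v,M}$ with both required properties. ∎

### A.3 The window at one step

**A common model.** Append the action that will be fed back to the code, and continue to call the result $C_t$. Its entropy exceeds the original conditional entropy by at most $4$, and its codebook grows by a factor of at most $3$.

Under expert occupancy, put $M_i=B_{i+n}$ and $q=p$. In closed loop, put $M_i=0$ and $q=0$. Let $\omega$ contain all remaining flags and all randomness of the updates and policies. Then $X$, $M$ and $\omega$ are independent.

Let $Y_i$ be the answer the policy would give at step $i+n$ if that step's flag were set to $1$, with $\bot$ replaced by $0$. That flag is independent of everything else entering the step, so accuracy gives $\Pr[Y_i\ne X_i]\le D$. Moreover,

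- $C_t$ is a function of $(C_{t-1},X_t,\tilde X_{t-n},\omega)$;
- $Y_{t-n}$ is a function of $(C_{t-1},X_t,\omega)$.

Fix a window length $\nu\le n$. For $b-a\le\nu$, let $\mathcal S(a,b)$ be the set of words on $(a,b]$ that take $C_a$ to $C_b$, with $\omega$ and $\tilde X_{\le a}$ held fixed. For a steady step $t$, define
$$\imath_t=\nu-\log|\mathcal S(t-\nu,t)|,\qquad\Delta_t=\mathbb E\,\imath_t-\nu R.$$
The variable $\imath_t$ is the negative logarithm of the probability of $C_t$ given $(\omega,X_{\le t-\nu},M_{\le t-\nu})$. Consequently,
$$\mathbb E\,\imath_t\le H(C_t),\qquad \mathbb E\,2^{\imath_t}\le K\ \text{ if $C_t$ has at most $K$ values}.\tag{6}$$

Put $\mathcal B_t=(\omega,X_{\le t-\nu},M_{\le t-\nu},C_t,X_{>t})$. The later mask bits are independent of $\mathcal B_t$ and $X$ jointly. Given $(\mathcal B_t,M)$, the window $X_{(t-\nu,t]}$ is uniform on $\mathcal S(t-\nu,t)$. For $i$ in the window, $Y_i$ is a function of $\mathcal B_t$ and $\tilde X_{(t-\nu,i)}$.

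Given $(\mathcal B_t,M)$, define a law on window words by $Q(x)=\prod_iW(x_i\mid y_i)$, where $y_i$ is computed from $\mathcal B_t$ and $\tilde x_{<i}$. Its errors are i.i.d. Bernoulli$(D)$. Write
$$Z(a,b)=\sum_{a<i\le b}\big(\mathbf 1[X_i\ne Y_i]-D\big).$$
For fixed $a,b$, accuracy gives $\mathbb EZ(a,b)\le0$.

Let $\pi_i$ be the law of $X_i$ given $(\mathcal B_t,X_{<i})$. The window has conditional entropy $\nu h-\Delta_t$ given $\mathcal B_t$. The chain rule and (2) yield
$$0\le\sum_{t-\nu<i\le t}\mathbb E\,\mathrm{KL}\big(\pi_i\Vert W(\cdot\mid Y_i)\big)=\Delta_t+\lambda\,\mathbb EZ(t-\nu,t)\le\Delta_t.\tag{7}$$
This holds also for $q=1$. With $\nu=n$, equations (6) and (7) show that the original code has rate at least $nR-4$ at each steady step. This proves the lower bounds in Proposition 1 and Theorem 2.

**Lemma 3 (Test inequality).** Let $\Psi\ge0$ be a function of $(\mathcal B_t,M)$ and the window word, with $\sum_xQ(x)\Psi(x)\le1$. There is a variable $\varepsilon\ge0$ with $\mathbb E\varepsilon\le1$ such that
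$$\imath_t\ge\nu R+\log\Psi(X)-\lambda Z(t-\nu,t)-\varepsilon.$$

*Proof.* Uniformity on $\mathcal S=\mathcal S(t-\nu,t)$ gives $\mathbb E[|\mathcal S|Q(X)\Psi(X)]\le1$. By (2), the integrand is $2^z$ with $z=\nu R+\log\Psi(X)-\lambda Z(t-\nu,t)-\imath_t$. Take $\varepsilon=\max(z,0)\le2^z$. ∎

### A.4 Partial feedback has little influence

**Lemma 4.** If $q<1$ is fixed, then $H(Y_{(t-\nu,t]}\mid\mathcal B_t)=O((\Delta_t+1)\log n)$.

*Proof.* All words below are restricted to the window, and all entropies are conditional on $\mathcal B_t$. Let $Y_i^*$ be the more likely value under $\pi_i$, and put $E=X\oplus Y^*$. The words $Y^*$ and $E$ are functions of $(\mathcal B_t,X)$ and are independent of the window mask.

When $Y_i\ne Y_i^*$, the corresponding divergence in (7) is at least $\mathrm{KL}(\frac12\Vert D)>0$. Hence $\mathbb E|Y\oplus Y^*|=O(\Delta_t)$. Listing the disagreement positions, followed by an end marker, shows that
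$$\delta:=H(Y\oplus Y^*)=O((\Delta_t+1)\log n).$$

Write $E_M$ for the coordinates of $E$ selected by the mask. Since $Y_i^*$ is an optimal guess, $\Pr[E_i=1]\le D$. Thus $H(E_M\mid M)\le q\nu h$. The chain rule gives the following case of Shearer's inequality (Chung et al., 1986):
$$H(E_M\mid M,Y^*)\ge q\sum_iH(E_i\mid E_{<i},Y^*)=q\big(H(X)-H(Y^*)\big).$$
As $H(X)=\nu h-\Delta_t$, subtraction gives
$$I(Y^*;E_M\mid M)\le q\Delta_t+qH(Y^*).$$

Conversely, $(M,E_M,Y\oplus Y^*)$ determines $Y^*$. Indeed, $\tilde X_{<i}$ determines $Y_i$, the disagreement word then gives $Y_i^*$, and $E_M$ gives $\tilde X_i$. So the same mutual information is at least $H(Y^*)-\delta$. We obtain $(1-q)H(Y^*)\le q\Delta_t+\delta$, and $H(Y)\le H(Y^*)+\delta$ finishes the proof. ∎

### A.5 The lower bounds in Theorem 1

Here $q<1$. Set
$$s=\lfloor\sqrt n\rfloor,\qquad\nu=s^2=n-O(s),\qquad\kappa=\lceil(\log n)^{2/3}\rceil.$$
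Additive errors of order $s$ are negligible for the theorem.

Choose a residue class modulo $s$, called the *grid*, on which the average $\bar\Delta$ of $\Delta_t$ over steady steps is no greater than its average over all steady steps. By (6), both lower bounds are immediate if $\bar\Delta>s\log n$. Assume otherwise.

A *segment* is an interval $(a,a+s]$ between consecutive grid points. Write $\operatorname{avg}$ for the average over grid times in $[3n,T-3n]$. These form a $1-o(1)$ fraction of the steady grid times.

**Step 1: error counts fluctuate little.** Under $Q$, Hoeffding's inequality gives $\Pr[|Z|\ge z]\le2e^{-2z^2/s}$ for each segment. Integration gives $\mathbb E_Qe^{Z^2/s}\le3$. Apply Lemma 3 to the product of $e^{Z^2/s}/3$ over the $s$ segments of a window. Taking expectations yields
$$\frac1s\sum_{\text{segments in }(t-\nu,t]}\mathbb EZ^2\le\Delta_t+3s.$$
Every segment in $[n,T-2n]$ belongs to $s$ steady grid windows. The mean of $\mathbb E|Z|$ over these segments is therefore $O(\sqrt{s\log n})$. Let $\xi_t$ be the sum of $|Z|$ over segments within distance $\kappa s$ of $t$ or of $t-\nu$. Then
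$$\operatorname{avg}\mathbb E\xi_t=o(s).\tag{8}$$

**Step 2: epochs.** Start an epoch at the first nonnegative grid point. An epoch starting at $a$ ends at the first grid point $b\in(a,a+\kappa s]$ with $|\mathcal S(a,b)|\ge2^s$, and is then called *erasing*. If there is no such point, it ends at $a+\kappa s$. The next epoch starts where it ends.

For a steady grid time $t$, let $\sigma_t$ be the last epoch boundary at or before $t$. Let $\ell_t$ be the length of the epoch starting there. Let $N_t$ count the erasing epochs contained in $[t-\nu,t]$.

Fix $t$. Consider grid points $t-\nu\le a<b\le t$ with $m=b-a\le\kappa s$. Conditional on $(\omega,X_{\le a},M_{\le a})$, apply Lemma 1 to $X_{(a,b]}$, with $f(X)=C_b$ and $V=(C_t,X_{>t})$. Its independence hypotheses hold because no bit of this block is fed back by time $t$. Also $s\ge m/\lceil\log m\rceil$, so an erasing epoch has a large cell.

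We obtain sets $G_{a,b}$, depending on $(\mathcal B_t,M,x_{\le a})$, with
$$Q(x_{(a,b]}\in G_{a,b}\mid x_{\le a})\le1/\Lambda,\qquad\Lambda=\sqrt s/\lceil\log n\rceil^{14}.$$
For conditioning values of probability zero, take the set to be empty.

Let $N_t'$ count the erasing epochs in the window whose word is outside the corresponding set. There are at most $s\kappa$ pairs $(a,b)$. The expected entropy term in Lemma 1 is at most $H(Y_{(a,b]}\mid\mathcal B_t,Y_{(t-\nu,a]})$, because the earlier guesses are determined by the conditioning. Each segment lies in at most $\kappa^2$ blocks, so these terms sum to at most $\kappa^2H(Y_{(t-\nu,t]}\mid\mathcal B_t)$. Lemmas 1 and 4 give
$$\mathbb EN_t'=O\!\left(\frac{s\kappa}{\log^3n}+\frac{\kappa^2(\Delta_t+1)\log^8n}{s}\right).\tag{9}$$

**Step 3: one test for the whole window.** Given $(\mathcal B_t,M)$ and a candidate window word $x$, run the updates from $C_{t-\nu}$ on $x$ and form its epochs. Give each epoch starting at some $a\in[t-\nu,t)$ a factor as follows.

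- If it ends at $b\le t$, the factor is $\Lambda$ when $x_{(a,b]}\in G_{a,b}$, and $1$ otherwise.
- If it is unfinished at $t$, the factor is $2^{-s}/Q(x_{(a,t]}\mid x_{\le a})$ when the run reaches the value of $C_t$ recorded in $\mathcal B_t$, and $0$ otherwise.

Given $x_{\le a}$, the first case contributes at most $\kappa+1$ to the $Q$-mean of the factor. The second contributes at most $1$, since an unfinished epoch has fewer than $2^s$ words leading to its current state. Each factor is determined before the next epoch begins. Hence the product $\Psi$ of the factors, each divided by $\kappa+2$, has $Q$-mean at most $1$.

On the actual word, at most $N_t+s/\kappa+1$ epochs start in the window. By (2),
$$\log\Psi\ge(N_t-N_t')\log\Lambda+h(t-\sigma_t)+\lambda Z(\sigma_t,t)-s-(N_t+s/\kappa+1)\log(\kappa+2).$$
Put $u=\log(\Lambda/(\kappa+2))=(\frac14-o(1))\log n$. Lemma 3 now gives the pointwise bound
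$$\imath_t\ge\nu R+uN_t+h(t-\sigma_t)-\lambda Z(t-\nu,\sigma_t)-2s-\varepsilon_t,\tag{10}$$
where $\varepsilon_t=\varepsilon+N_t'\log\Lambda\ge0$. By (9), the mean of $\mathbb E\varepsilon_t$ over steady grid times is $O(s\kappa/\log^2n)=o(s/\kappa)$.

**Step 4: entropy and codebook size.** We have $Z(t-\nu,\sigma_t)\le Z(t-\nu,t)+\xi_t$. Taking expectations in (10) and using (8) gives
$$\operatorname{avg}\Delta_t\ge\operatorname{avg}\mathbb E[uN_t+h(t-\sigma_t)]-O(s).\tag{11}$$

For a codebook of size $K$, apply (10) at the random time $t^*=\sigma_t+\ell_t-s$. It takes one of the $\kappa$ values $t,t+s,\dots,t+(\kappa-1)s$, and satisfies
$$\sigma_{t^*}=\sigma_t,\qquad N_{t^*}\ge N_t-\kappa,\qquad Z(t^*-\nu,\sigma_t)\le Z(t-\nu,t)+\xi_t.$$
By (6), $\mathbb E2^{\imath_{t^*}}\le\kappa K$, so Jensen's inequality gives $\mathbb E\imath_{t^*}\le\log(\kappa K)$. Also $\varepsilon_{t^*}\le\sum_{j<\kappa}\varepsilon_{t+js}$. Therefore
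$$\log K-\nu R\ge\operatorname{avg}\mathbb E[uN_t+h\ell_t]-O(s).\tag{12}$$

**Step 5: summing over epochs.** Fix an outcome and consider the epochs contained in $[3n,T-4n]$. They cover a $1-o(1)$ fraction of the grid times being averaged, uniformly over outcomes.

An epoch of $j$ segments accounts for $j$ grid times. It contributes $hsj(j-1)/2$ to $\sum_th(t-\sigma_t)$ and $hsj^2$ to $\sum_th\ell_t$. If it is erasing, it is also counted by $N_t$ at no fewer than $s-\kappa$ of the averaged times. Its contributions per grid time to (11) and (12) are then at least
$$\frac{u(s-\kappa)}j+\frac{hs(j-1)}2\ge\sqrt{2hus(s-\kappa)}-s=(1-o(1))\sqrt{\tfrac12hn\log n}$$
and
$$\frac{u(s-\kappa)}j+hsj\ge2\sqrt{hus(s-\kappa)}=(1-o(1))\sqrt{hn\log n},$$
respectively. A non-erasing epoch has $j=\kappa$ and exceeds both bounds, because $\kappa/\sqrt{\log n}\to\infty$.

Since $\Delta_t\ge0$, we have $\bar\Delta\ge(1-o(1))\operatorname{avg}\Delta_t$. Equations (6), (11) and (12) prove the lower bounds for $R^{\rm avg}$ and $K^*$. The bound for $R^{\rm peak}\ge R^{\rm avg}$ follows. ∎

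## B Matching constructions

### B.1 Block codes that release expired bits

Keeping the entire message of a partly expired block would change the constant in (1). The following code avoids that loss.

**Lemma 5.** For large $m$, there is a binary code of length $m$, with messages of $mR+\frac12\log m+O(1)$ bits, having two properties.

1. A uniform word is at expected distance at most $Dm-1$ from the nearest codeword.
2. For every $\ell$, the last $\ell$ letters of a codeword are determined by a message prefix of at most $\lceil\ell R+m^{2/3}\rceil$ bits.

*Proof.* Let $b=\lceil mR+\frac12\log m\rceil+c_0$, with $c_0$ a large integer constant. Put $b_\ell=\min(b,\lceil\ell R+m^{2/3}\rceil)$. Generate the $\ell$-th letter from the end as an independent fair bit for each message prefix of length $b_\ell$. This gives property 2. By symmetry, it suffices to study the distance from the zero word.

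Fix an integer $w$ with $|w-Dm|\le\sqrt m$. Call a message *good* if its codeword has weight $w$ and, for every $j$, its first $j$ letters have weight at most $Dj+m^{0.6}$. Given weight $w$, the prefix condition has probability at least $1/2$, by Hoeffding's inequality without replacement. By Stirling's formula, the number $N$ of good messages satisfies
$$\mathbb EN\ge c\,2^{c_0+\lambda(w-Dm)},$$
with $c$ independent of $c_0$.

Suppose two distinct messages share exactly $\ell\ge1$ letters by construction. Then $b_\ell<b$, so a given message has at most $2^{b-\ell R-m^{2/3}}$ such partners. If the first message is good, its partner can be good only if the partner's first $m-\ell$ letters have one specified weight $z\le D(m-\ell)+m^{0.6}$. These letters are independent of the first codeword. Since $\binom{m-\ell}{z}D^z(1-D)^{m-\ell-z}\le1$, that probability is at most $2^{-(m-\ell)R+\lambda m^{0.6}}$.

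Summing over $\ell$, a good message has in expectation at most
$$m\,2^{b-mR-m^{2/3}+\lambda m^{0.6}}\le1$$
good partners. Messages sharing no letters have independent codewords. Thus $\operatorname{Var}N\le2\mathbb EN$, and the minimum weight exceeds $w$ with probability $O(2^{-c_0-\lambda(w-Dm)})$.

Sum this bound from $w=\lfloor Dm\rfloor-2$, using the bound at $\lfloor Dm+\sqrt m\rfloor$ for all larger $w\le m$. The expected minimum weight is at most $Dm-2+O(2^{-c_0})+o(1)\le Dm-1$. Some fixed code therefore has property 1. ∎

**Upper bounds in Theorem 1.** Let $m=\Theta(\sqrt{n\log n})$ and $k=\lceil3\log m\rceil$. Store the first $k$ bits verbatim and answer their queries exactly.

First allow private randomness. Extend the remaining stream to the left with $m$ fair padding bits, and cut it into blocks of length $m$ with a uniform phase. Buffer each block, then replace it by the message of a nearest codeword. For the oldest block, retain only the message prefix needed for its pending letters. Answer queries from the codewords, and wait otherwise.

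Every position has a uniform offset in a uniform block, so its error probability is at most $D-1/m$. The number $j_t$ of letters read from the current block is uniform on $\{0,\dots,m-1\}$.

To remove the randomness, sample $2^k\ge m^3$ independent choices of phase and padding. Beyond the first $m$ positions, error probabilities are periodic with period $m$, as is $j_t$. There are thus at most $3m$ distinct quantities among the error probabilities and the ratios $j_t/m$. Hoeffding's inequality gives a sample in which each has average at most $1/m$ above its expectation. Use the stored first $k$ bits to choose an element of that sample. The realization is now deterministic and accurate, and $\mathbb Ej_t\le m/2+1$.

Given those $k$ bits and $t$, the rest of the state is a string of fixed length at most
$$j_t+(n+1-j_t)R+\Big(\frac nm+1\Big)\Big(\tfrac12\log m+O(1)\Big)+m^{2/3}+1.$$
Adding $k$ to the expectation of this length bounds the entropy. Adding $k$ to its maximum bounds the log codebook size. These are the overheads in (1), up to $o(\sqrt{n\log n})$. Take $m\sim\sqrt{n\log n/(2h)}$ for entropy and $m\sim\sqrt{n\log n/(4h)}$ for codebook size. The updates ignore flags and actions, so the construction works under both conventions. ∎

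**Upper bound in Proposition 1.** Store pending bits verbatim before step $t$. At step $t$, keep $k=\lceil3\log n\rceil$ of them. Cyclically shift the other $m\le n$ bits by the integer these $k$ bits represent, and encode the result using Lemma 5. The shift is within $m2^{-k}\le1/m$ of uniform in total variation, so every position has error at most $D$. Keep this description and store later observations verbatim. The rate at step $t$ is at most $nR+O(\log n)$. ∎

### B.2 The upper bound in Theorem 2

**An auxiliary process.** Put $d=D-1/n$, and let $W_d$ be the binary symmetric channel with crossover probability $d$. For $x\in\{0,1\}$, define the increasing bijection
$$\Phi_x(z)=\int_0^z2W_d(x\mid\mathbf 1[v>1/2])\,dv,\qquad0\le z\le1.$$
Let $U_1$ be uniform on $[0,1]$. Set $Y_i=\mathbf 1[U_i>1/2]$, obtain $X_i$ by flipping $Y_i$ independently with probability $d$, and put $U_{i+1}=\Phi_{X_i}(U_i)$.

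If $U_i$ is uniform given $X_{<i}$, then $X_i$ is conditionally fair and $\Phi_{X_i}$ is the distribution function of $U_i$ given $X_{\le i}$. So $U_{i+1}$ is uniform given $X_{\le i}$. By induction the $X_i$ are i.i.d. fair bits, and $(X_i,Y_i)$ is stationary. We identify these $X_i$ with the observations. The variables $U_i$ and $Y_i$ are used only in the analysis.

**Short lookahead determines the copies.** Monotonicity gives
$$\gamma_j:=\Pr[Y_1=0\mid X_1,\dots,X_j]=\Phi_{X_j}\circ\dots\circ\Phi_{X_1}(1/2).$$
With $\mu_j=\min(\gamma_j,1-\gamma_j)$, we have $\gamma_{j+1}=\gamma_j\pm(1-2d)\mu_j$ with a fair independent sign. Hence
$$\mathbb E\sqrt{\mu_{j+1}}\le\frac{\sqrt{2d}+\sqrt{2-2d}}2\,\mathbb E\sqrt{\mu_j}.$$
The factor is bounded away from $1$. For some $k=O(\log n)$, the more likely value $\hat Y_i$ of $Y_i$ given $X_i,\dots,X_{i+k}$ therefore differs from $Y_i$ with probability at most $n^{-3}$. In particular, $\Pr[\hat Y_i\ne X_i]\le D$.

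**Short context compresses the copies.** Write $P_i=(X_i,Y_i)$. Stationarity and Fano's inequality give
$$\begin{aligned}
H(Y_{k+1}\mid P_1,\dots,P_k)+h_2(d)&=H(P_{k+1}\mid P_1,\dots,P_k)\\
&=H(P_1\mid P_2,\dots,P_{k+1})\le1+h_2(n^{-3}).
\end{aligned}$$
So $H(Y_{k+1}\mid P_1,\dots,P_k)\le R+O(1/n)$.

Take this conditional law, extended arbitrarily to contexts of probability zero, and mix it with a fair bit, giving the fair bit weight $2/n$. Let $g_i$ be the resulting law evaluated on the context $(X_l,\hat Y_l)_{i-k\le l<i}$. For $i\le k$, let $g_i$ be uniform. Every probability is at least $1/n$. The relevant $k+1$ copies agree with their ideal values except with probability $(k+1)n^{-3}$. Thus
$$\mathbb E[-\log g_i(\hat Y_i)]\le R+O(1/n)\qquad(i>k).\tag{13}$$

**An arithmetic-coded queue.** Start with $r_1=n^2$ and define
$$r_{i,0}=\lfloor r_ig_i(0)\rfloor,\qquad r_{i,1}=r_i-r_{i,0},\qquad r_{i+1}=2^{e_i}r_{i,\hat Y_i}.$$
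Here $e_i\ge0$ is the integer that puts $r_{i+1}$ in $[n^2,2n^2)$. Represent a queue $\hat Y_i,\dots,\hat Y_j$ by $r_i$, $r_{j+1}$, and the integers
$$e_{i:j}=\sum_{l=i}^je_l,\qquad a_{i:j}=\sum_{l=i}^j\hat Y_l\,r_{l,0}\,2^{e_{l:j}}.$$

Backward induction on $i$ gives $a_{i+1:j}<r_{i,\hat Y_i}2^{e_{i:j}}$ and $a_{i:j}<r_i2^{e_{i:j}}$. Therefore $\hat Y_i=1$ exactly when $a_{i:j}\ge r_{i,0}2^{e_{i:j}}$. Given $g_i$, we can read and remove the first symbol. Given $g_{j+1}$, we can append a symbol using
$$a_{i:j+1}=2^{e_{j+1}}\big(a_{i:j}+\hat Y_{j+1}r_{j+1,0}\big).$$

At step $t$, append $\hat Y_{t-k}$ and remove and answer $\hat Y_{t-n}$, whenever these indices are positive. The last $2k+1$ observations determine $\hat Y_{t-k}$ and $g_{t-k}$. The last $k$ removed symbols and the last $k$ expert actions determine $g_{t-n}$, because $A_{t-1}=X_{t-n-1}$. These registers and the current answer take $O(\log n)$ bits. The realization is deterministic and accurate.

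Finally, $r_{l,y}\ge(1-1/n)r_lg_l(y)$, and the queue has at most $n$ symbols. Telescoping gives
$$e_{i:j}=\log\frac{r_{j+1}}{r_i}+\sum_{l=i}^j\log\frac{r_l}{r_{l,\hat Y_l}}\le\sum_{l=i}^j-\log g_l(\hat Y_l)+O(1).$$
Hence $e_{i:j}=O(n\log n)$ always, and (13) gives $\mathbb Ee_{i:j}\le nR+O(\log n)$. The two ranges and $e_{i:j}$ take $O(\log n)$ bits. Given $e_{i:j}$, the integer $a_{i:j}$ has at most $2n^22^{e_{i:j}}$ values. So $H(C_t\mid O_t)\le nR+O(\log n)$ at every step. ∎
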